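# Network reconstruction of smooth discrete dynamical systems from one convergent trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one trajectory converging to an equilibrium can determine the signed wiring diagram of a large nonlinear network whose equations are unknown. We assume that each of the $n$ coordinate functions is monotone, is sufficiently smooth and involves a bounded number of variables, that the Jacobian and its inverse are bounded, and that convergence is exponential. We also assume that the initial state and the nonzero entries of the Jacobian at the equilibrium are independent with bounded densities. The graph is otherwise arbitrary. With high probability, a bounded number of consecutive states, measured after $O(\log n)$ steps with polynomially small error, leave the true diagram as the only minimal one among sparse models with the same derivative bounds. Linear programming finds it. Examples show that logarithmic time, polynomial precision and smoothness are all needed for this conclusion.

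## 1. Introduction

Gene networks and structured populations are often described by a map $f=(f_1,\dots,f_n):[0,1]^n\to[0,1]^n$ and its trajectories $x(t+1)=f(x(t))$. Formulas for the $f_i$ are seldom known. One usually expects, however, that each $f_i$ involves few variables and that it increases or decreases in each of them. These dependencies and their signs form the wiring diagram of $f$.

Algebraic methods for recovering the wiring diagram from data were developed for finite state spaces in [10, 11, 19]. The choice of data that makes the answer unique is studied in [6, 20]. Harrington, Stillman and Veliz-Cuba [9] carried the approach over to continuous states. They encode the data in an ideal whose minimal primes are the minimal diagrams. They prove that the true diagram is eventually the only one left when $f$ is evaluated at independent random points that fill the cube. For bounded in-degree, Gamarnik and Gaudio [8] recover the relevant variables from roughly $\log n$ such points.

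An experiment often produces very different data: the system is disturbed once and is measured as it returns to equilibrium. These data accumulate at a single point, and the ideal of [9] may never single out the true diagram (Proposition 5.1). Existing guarantees for one trajectory use information or excitation that is missing here. They treat linear systems or known finite families of terms [2, 4, 17], or sparse linear systems that are continually driven by random inputs, for which length $O(\log n)$ suffices [7]. Without prior information such as sparsity, even the sign pattern generically requires persistent excitation [1]. For unknown vector fields, Shumaylov et al. [14] show that one trajectory determines a continuous system only if it is dense. They also characterize when a complete, exactly known trajectory determines an analytic system, which can happen without chaos.

The problem we address is the following. Can finitely many points of one convergent trajectory determine the wiring diagram when the form of $f$ is unknown, and how long must the trajectory be?

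We answer it under these assumptions. Each $f_i$ is monotone in at most $k$ variables and has sufficiently many bounded derivatives. The Jacobian and its inverse are bounded. The trajectory approaches an equilibrium at a fixed exponential rate. Finally, the initial state and the nonzero entries of the Jacobian at the equilibrium are independent with bounded densities, as in smoothed analysis [16].

Theorem 4.8 shows that, with high probability, a number of consecutive states *independent of $n$* then identifies every local wiring diagram among those with at most $k$ variables. The states are measured at time $O(\log n)$, with error at most $n^{-C}$ for a constant $C$. The graph may have hubs of large out-degree, feedback loops of any length and any number of components. For fixed $n$ and exact data we obtain a version of the main theorem of [9] in which one trajectory replaces the independent samples (Corollary 4.9). In the worst case, the order $\log n$ and the need for polynomially small error cannot be improved.

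Linearizing at the equilibrium does not give this result. A rapidly decaying variable soon becomes smaller than the square of a slowly decaying one, so its effect is hidden beneath unknown nonlinear terms. We must show that no choice of these terms can imitate it. For variables with few ancestors we use nonresonance of eigenvalues, an idea of Poincaré and Sternberg [18]. For variables with many ancestors we show that the initial state supplies more independent fluctuations than a Taylor polynomial has coefficients. This part combines a construction related to Lin's structural controllability theorem [12] with parameter counting in the spirit of [13, 15].

Section 2 gives the definitions, and Section 3 constructs a linear test and its ideal. Section 4 proves the reconstruction theorems. Section 5 shows their limits, and Section 6 concludes.

## 2. Preliminaries

Column vectors carry the maximum norm $\|\cdot\|$, and matrices and higher derivatives carry the induced operator norms. Row vectors, including gradients, carry the dual norm $\|\cdot\|_1$. We write $e_u$ for the $u$-th unit row vector. The first definition is from [9].

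**Definition 2.1.** A function $g:[0,1]^n\to[0,1]$ is *monotone* if, in each variable, it is everywhere nondecreasing or everywhere nonincreasing. A *local wiring diagram* is a set $w$ of pairs $(x_j,\sigma)$, with $\sigma=\pm1$, in which no variable is repeated. The diagram $\mathrm w(g)$ lists the variables on which $g$ depends, with sign $1$ if $g$ increases in the variable and $-1$ if it decreases.

Fix an integer $k\ge1$ and numbers $0<\theta<1$, $L>1$ and $H,M\ge1$. Put
$$\kappa=\left\lceil\frac{\log L}{\log(1/\theta)}\right\rceil,\qquad b=8\kappa,\qquad r=b\,4^b .$$
Let $G$ be a directed graph on $\{1,\dots,n\}$, with loops allowed. Assume that the set $N_i=\{j:j\to i\}$ of parents of each node has at most $k$ elements.

**Definition 2.2.** A random map $f:[0,1]^n\to[0,1]^n$, together with random points $x^*$ and $x(0)$, is *admissible* if the following hold.

1. Each $f_i$ is monotone and depends only on the variables in $N_i$.
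2. The map $f$ is $C^r$, with $\|D^jf\|\le H$ for $1\le j\le r$. At every point, $Df$ is invertible and $\|Df\|,\|(Df)^{-1}\|\le L$.
3. We have $f(x^*)=x^*$. The entries $A_{ij}$, $j\in N_i$, of $A=Df(x^*)$ are independent and have densities at most $M$.
4. The state $x(0)$ is independent of $(f,x^*)$. Its coordinates are independent and have densities at most $M$.

The equilibrium and the nonlinear terms of $f$ may depend on $A$ in any way. Almost surely,
$$\mathrm w(f_i)=\{(x_j,\operatorname{sgn}A_{ij}):j\in N_i\}.\tag{2.1}$$
Convergence will enter through the condition $\|x(t)-x^*\|\le\theta^t$.

**Example 2.3.** Consider decay and regulated production, $f^0(x)=\frac12x+\frac12h(x)$, on any graph with a loop at every node and in-degree at most $k$. Let $0<\delta\le1/4$. Suppose that $h$ takes values in $[\delta,1-\delta]^n$, has bounded derivatives up to order $r$, and satisfies $\|Dh\|\le1/2$. Suppose also that $h_i$ depends only on the variables in $N_i$, with $|\partial_jh_i|\ge\delta$ for $j\in N_i\setminus\{i\}$.

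The map $f^0$ is a contraction, with fixed point $x^*$. Let $f(x)=f^0(x)+E(x-x^*)$. Here $E$ has independent entries, uniform on $[-\tau,\tau]$, on the edges of $G$, and zeros elsewhere, with $0<\tau\le\delta/(2k)$. Choose $x(0)$ uniformly in any subcube of side $2\tau$. This system is admissible with $\theta=7/8$, $L=8$ and $M=1/(2\tau)$, and $\|x(t)-x^*\|\le\theta^t$ for all $t$.

**Definition 2.4.** *Observed data* $\mathcal D$ with error $\epsilon\ge0$ consist of points $\tilde x(t),\dots,\tilde x(t+\ell)\in[0,1]^n$ such that $\|\tilde x(s)-x(s)\|\le\epsilon$. A diagram $w$ is *smoothly consistent* with $\mathcal D$ at node $i$ if there is a monotone $C^r$ function $g:[0,1]^n\to[0,1]$, with $\mathrm w(g)\subseteq w$ and $\|D^jg\|\le H$ for $1\le j\le r$, such that
$$|g(\tilde x(s))-\tilde x_i(s+1)|\le(H+1)\epsilon\qquad(t\le s<t+\ell).$$

The errors need not be random. For $\epsilon=0$ this is the notion of consistency in [9], with continuity replaced by bounds on derivatives. The competing function $g$ may be chosen after seeing the data, and no genericity is required of it.

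## 3. Algebraic approach for time series data

We first replace the search over functions by a finite test. Linear programs were used to refute monotone regulation hypotheses in [5]; the one below also uses smoothness. For a diagram $w$, let $\Delta_w$ be the largest value of $|\tilde x_j(s)-\tilde x_j(t)|$ over the variables $x_j$ of $w$ and $t\le s<t+\ell$. Put $\Delta_\emptyset=0$.

**Definition 3.1.** The diagram $w$ *passes the test* at node $i$ if there is a real polynomial $P$ of degree less than $r$ in the variables of $w$ such that

1. all coefficients of $P$ lie in $[-H,H]$;
2. $\sigma\,\partial_jP(0)\ge0$ for each $(x_j,\sigma)\in w$;
3. $|P(\tilde x(s)-\tilde x(t))-\tilde x_i(s+1)|\le H\Delta_w^r+(H+1)\epsilon$ for $t\le s<t+\ell$.

These are linear inequalities in the coefficients of $P$. They do not involve $x^*$. If $w$ passes, so does every diagram containing it.

**Proposition 3.2.** *If $w\supseteq\mathrm w(f_i)$, then $w$ is smoothly consistent at node $i$. If $w$ is smoothly consistent at node $i$, then it passes the test there.*

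*Proof.* For the first statement take $g=f_i$. For the second, let $P$ be the Taylor polynomial of $g$ at $\tilde x(t)$ of degree less than $r$. The bounds on $g$ give condition 1, and monotonicity gives condition 2. Since $g$ depends only on the variables of $w$, the Taylor remainder is at most $H\Delta_w^r$. This gives condition 3. ∎

As in [9], let $\mathcal I_w=\langle x_j-\sigma:(x_j,\sigma)\in w\rangle\subseteq\mathbb Q[x_1,\dots,x_n]$. This is a prime ideal of height $|w|$.

**Definition 3.3.** The ideal of the data at node $i$ is
$$\mathcal J_{\mathcal D,i}=\Big\langle\prod_{(x_j,\sigma)\notin w}(x_j-\sigma)\ :\ |w|\le k,\ w\text{ fails the test at node }i\Big\rangle .$$

**Proposition 3.4.** *A diagram $w$ with $|w|\le k$ passes the test at node $i$ if and only if $\mathcal J_{\mathcal D,i}\subseteq\mathcal I_w$. The minimal primes of $\mathcal J_{\mathcal D,i}$ of height at most $k$ correspond to the minimal passing diagrams of size at most $k$. If $k=n$ and the passing diagrams are exactly those containing $w_0$, then $\mathcal J_{\mathcal D,i}=\mathcal I_{w_0}$.*

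*Proof.* The generator belonging to a failing diagram $w'$ lies in the prime $\mathcal I_w$ exactly when one of its factors does, that is, when $w\not\subseteq w'$. A passing diagram is contained in no failing diagram, while a failing diagram is contained in itself. This proves the first statement.

A prime containing $\mathcal J_{\mathcal D,i}$ contains a factor of every generator, and never contains both $x_j-1$ and $x_j+1$. Hence every minimal prime has the form $\mathcal I_w$, and the second statement follows.

For the third we argue as in [9]. Let $(x_a,\sigma)\in w_0$. Every diagram containing $(x_a,-\sigma)$ fails, so the ideal contains $(x_a-\sigma)\prod_{j\ne a}(x_j-\sigma_j)$ for all signs $\sigma_j$. Taking differences removes the factors with $j\ne a$ one at a time. Thus $\mathcal I_{w_0}\subseteq\mathcal J_{\mathcal D,i}$. The reverse inclusion holds because $w_0$ passes. ∎

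## 4. Network reconstruction from one trajectory

If a false diagram passes the test, then a polynomial with a substantial linear term nearly vanishes along the trajectory. We will show that such a polynomial is very unlikely to exist.

### 4.1. Two probability estimates

The first estimate is standard.

**Lemma 4.1.** *Let $Q$ be a nonzero integer polynomial in $v$ variables, of degree at most $e\ge1$ in each. If the variables are independent with densities at most $M$, then for $0<\delta<1$,*
$$\Pr(|Q|\le\delta)\le2veM\,\delta^{1/(e2^v)}.$$

*Proof.* We use induction on $v$. The case $v=0$ is clear, and we may assume that the last variable occurs in $Q$. Let $Q_0$ be its leading coefficient. The induction hypothesis bounds $\Pr(|Q_0|\le\delta^{1/2})$.

If $|Q_0|>\delta^{1/2}$ and $|Q|\le\delta$, then the last variable lies within $\delta^{1/(2e)}$ of one of at most $e$ complex roots. Given the other variables, this has probability at most $2eM\delta^{1/(2e)}$. Adding the two bounds proves the lemma. ∎

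Call a matrix $E$ *$\gamma$-surjective* if $\|vE\|_1\ge\gamma\|v\|_1$ for every row vector $v$.

**Lemma 4.2.** *Let $\xi\in[0,1]^n$ have independent coordinates with densities at most $M$. Let $F:[0,1]^n\to\mathbb R^d$ be $C^2$ with $\|D^2F\|\le\Gamma$, and let $0<\gamma\le1\le\Gamma$. Then*
$$\Pr\big(\|F(\xi)\|\le\eta\text{ and }DF(\xi)\text{ is }\gamma\text{-surjective}\big)\le\left(\frac{8n^3M\Gamma\eta}{\gamma^2}\right)^d .$$

*Proof.* At a point of the event, choose $d$ columns of $DF$ whose determinant has the largest absolute value. Let $E$ be the square matrix they form. By Cramer's rule, every column of $DF$ is a combination of these columns with coefficients in $[-1,1]$. Hence $\|vE\|_1\ge(\gamma/n)\|v\|_1$ for all $v$, which says that $\|E^{-1}\|\le n/\gamma$.

There are at most $n^d$ choices of columns. Fix one, and condition on the other $n-d$ coordinates. Divide $[0,1]^d$ into at most $(2n\Gamma/\gamma)^d$ cubes of side at most $\gamma/(n\Gamma)$. Suppose that $x$ and $x'$ lie in one cube and belong to the event with this choice of columns. Then
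$$2\eta\ge\|F(x')-F(x)\|\ge\frac\gamma n\|x'-x\|-\frac\Gamma2\|x'-x\|^2\ge\frac\gamma{2n}\|x'-x\| .$$
So each cube contributes probability at most $(4nM\eta/\gamma)^d$. Multiplying the three bounds gives the result. ∎

### 4.2. Splitting a set of variables

We now separate variables with few ancestors from variables with many. An *ancestor* of a set is a node from which the set can be reached by a directed path, possibly of length zero. We allow infinite graphs in order to obtain bounds independent of $n$. Fix a function $J$ from the nonnegative integers to the positive integers.

**Definition 4.3.** A *pattern* consists of a finite or countable directed graph of in-degree at most $k$, an injective map $\pi$ assigning to each node one of its parents, and a set $S$ of at most $2k$ nodes. Let $X$ be the matrix with an indeterminate in position $(i,v)$ for each edge $v\to i$, and zeros elsewhere.

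A *splitting* is a partition $S=S_0\cup S_1$, in which either part may be empty, together with a prime $q$, such that

1. the set $B$ of ancestors of $S_0$ has fewer than $q$ elements;
2. the rows $e_uX^{qj}$, for $u\in S_1$ and $1\le j\le J(|B|)$, are linearly independent over the field of rational functions after the columns in $B$ are deleted.

The *length* of the splitting is $qJ(|B|)$.

The graph of an admissible system has such a map $\pi$, since some term of $\det A$ is nonzero.

**Lemma 4.4.** *Every pattern has a splitting.*

*Proof.* Let $S_1$ consist of the nodes of $S$ with infinitely many ancestors. Then $B$ is finite. It suffices to find numerical values of the indeterminates for which condition 2 holds for every sufficiently large $q$.

First, we construct a subgraph $F$. A *ray* is an infinite path $\cdots\to v_2\to v_1\to v_0$ of distinct nodes. Since $\pi$ is injective, each orbit $u,\pi(u),\pi^2(u),\dots$ is a cycle or a ray, and any two orbits are disjoint or nested. The maximal orbits of nodes of $S_1$ therefore cover $S_1$ by finitely many disjoint cycles and rays. Begin with $F$ equal to the union of these rays, which we call the *initial rays*.

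We attach the cycles one at a time. A node on an unattached cycle has infinitely many ancestors, so by König's lemma some ray ends at it. After deleting finitely many nodes from the end of this ray, we may assume that $v_0$ lies on an unattached cycle and that no other node of the ray does. Follow the ray backward from $v_0$ until it first meets $F$, or forever if it never does. Add this path and the cycle of $v_0$ to $F$.

At the end, $F$ contains $S_1$. It is disjoint from $B$, because all its nodes have infinitely many ancestors. Call each of the cycles, and each node of $F$ off the cycles, a *block*. Exactly one edge of $F$ enters each block from outside. Following these edges backward gives an infinite chain of distinct blocks.

Give weight $h$ to every edge of the $h$-th attached cycle, weight $1$ to the other edges of $F$, and weight $0$ to all remaining edges. For the rest of the proof, $X$ is this numerical matrix. Multiplication by $X$ moves the entries of a row vector from nodes to their parents in $F$.

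Second, we claim that if $c\ne0$ is supported on $S_1$, then no finite set contains the supports of all the vectors $cX^s$. If $c$ vanishes on the cycles, it is simply shifted along the initial rays, and the claim holds. Otherwise, consider the last attached cycle on which $c\ne0$. The vector $c$ vanishes on all blocks downstream of it. Its restriction to this cycle is therefore only rotated and rescaled by $X$, and $cX^s\ne0$ for all $s$.

If the claim failed, the vectors $cX^s$ would span a finite-dimensional invariant space on which $X$ is not nilpotent. There would then be a finitely supported complex vector $y\ne0$ with $yX=\mu y$ and $\mu\ne0$.

Consider a block on which $y\ne0$, but downstream of which $y$ vanishes. It cannot be a node $v$ off the cycles, because the equation at $v$ would give $\mu y_v=0$. So it is a cycle, and $y$ restricts to an eigenvector of its weighted rotation. Thus $y$ is nonzero at every node of this cycle, and $|\mu|$ is the weight of the cycle. The weights are distinct, so there is only one such block. Hence $y$ is supported on the chain of blocks leading backward from it.

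Suppose that $y$ is nonzero at every node of one block of this chain, and let $v\to v'$ be the edge entering that block. In the equations $yX=\mu y$ on the next block, the only contribution from outside is the nonzero term $y_{v'}$ at $v$. If $v$ is off the cycles, then $\mu y_v=y_{v'}\ne0$. If $v$ is on a cycle, the equations at the other nodes make every entry on that cycle a nonzero multiple of $y_v$, and the equation at $v$ shows that they are not all zero. By induction $y$ has infinite support. This contradiction proves the claim.

Third, choose a finite set $\Omega\supseteq S_1$ such that $F\setminus\Omega$ consists of disjoint tails of rays, with each node of these tails having exactly one child in $F$. Number the nodes along each tail by *heights* $1,2,\dots$. For $c$ supported on $S_1$, let $\varphi_a(c)$ be the restriction of $cX^{a+1}$ to height $1$. Then $cX^s$ vanishes at heights greater than $s$, and it equals $\varphi_a(c)$ at height $s-a$ for $0\le a<s$.

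By the claim, the linear maps $\varphi_a$ have no common kernel. Their domain is finite-dimensional, so the same is true of $\varphi_0,\dots,\varphi_{q-1}$ for all large $q$. Now suppose that $\sum_{j=1}^{j_0}c_jX^{qj}=0$, with each $c_j$ supported on $S_1$. At heights $qj_0-a$, for $0\le a<q$, only the last term contributes. Hence $c_{j_0}=0$, and by induction all $c_j$ vanish. These rows are supported on $F$, so deleting the columns in $B$ changes nothing. ∎

**Lemma 4.5.** *There is an integer $\ell$, depending only on $k$ and $J$, such that every pattern has a splitting of length less than $\ell$.*

*Proof.* The $R$-neighborhood of a pattern consists of the nodes that reach $S$ in at most $R$ steps, with $S$ marked. It records the incoming edges and the value of $\pi$ at the nodes that reach $S$ in fewer than $R$ steps. Up to isomorphism there are finitely many $R$-neighborhoods. Whether a pattern has a splitting of length at most $R$ depends only on its $R$-neighborhood.

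Suppose that for each $R$ some $R$-neighborhood has no such splitting. Under restriction, these neighborhoods form an infinite, finitely branching tree. König's lemma gives a nested sequence of them. Its union is a pattern with no splitting, contrary to Lemma 4.4. ∎

The variables in $B$ form a closed subsystem. Let $X_B$ be the corresponding submatrix of $X$, and let $\mu_1,\dots,\mu_{|B|}$ be the eigenvalues of $X_B^q$. With multi-index notation, put
$$\chi(\lambda)=\prod_{|\beta|<b}(\lambda-\mu^\beta),\qquad Q_0=\prod_l\chi'(\mu_l).\tag{4.1}$$

**Lemma 4.6.** *For every splitting, $Q_0$ is a nonzero integer polynomial in the entries of $X_B$.*

*Proof.* It is a symmetric integer polynomial in the $\mu_l$, and hence an integer polynomial in the entries. The map $\pi$ permutes the finite set $B$. Give the edges of its $h$-th cycle the $h$-th prime $p_h$ as weight, and give all other edges weight zero.

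Since $q$ is coprime to the cycle lengths, the eigenvalues of $X_B^q$ are the numbers $p_h^q\omega$, where $\omega$ runs over the roots of unity of order dividing the length of cycle $h$. They are distinct. If $\mu^\beta=\mu_l$, then comparison of absolute values gives $|\beta|=1$, and so $\beta$ is the $l$-th unit vector. Each $\mu_l$ is therefore a simple root of $\chi$, and $Q_0\ne0$ at this point. ∎

### 4.3. Polynomial relations along a trajectory

We can now fix the number of observations. Let $\nu$ be the number of monomials of degree less than $r$ in $2k$ variables. Let $m(a)$ be the number of monomials of degree less than $b$ in $a$ variables. Put
$$d=4\nu+4,\qquad J(a)=(d\nu+1)\,m(a),$$
and take $\ell$ from Lemma 4.5. It depends only on $k$, $L$ and $\theta$.

Consider an admissible system and a time $t\ge1$. Write $\rho=\theta^t$, so that $L^t\le\rho^{-\kappa}$. Let $\mathcal C$ be the event $\|x(t)-x^*\|\le\rho$. On $\mathcal C$ we have $\|x(s)-x^*\|=O(\rho)$ for $t\le s\le t+\ell$.

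From now on, positive constants $C,c$ and implied constants depend only on $k,\theta,L,H$. We may assume that $\rho$ is smaller than any such constant, since otherwise the probability bounds below are trivial.

**Proposition 4.7.** *Let $|S|\le2k$ and $H_0=O(1)$. Outside an event of probability at most $C(nM)^C\rho^c$, the following holds on $\mathcal C$. Let $\Phi$ be any real polynomial of degree less than $r$ in the variables of $S$, with coefficients in $[-H_0,H_0]$. If*
$$|\Phi(x(s)-x^*)|\le\rho^{r/4}\qquad(t\le s<t+\ell),$$
*then $\|\nabla\Phi(0)\|_1=O(\rho)$.*

*Proof.* Take a splitting of $S$ of length less than $\ell$. Write $m=m(|B|)$, $J=J(|B|)$ and
$$z_j=x(t+qj)-x^*\qquad(1\le j\le J).$$
Let $Q_1$ be a nonzero maximal minor of the matrix in Definition 4.3(2), with $Q_1=1$ if $S_1$ is empty. Both $Q_0$ and $Q_1$ have bounded degree and involve boundedly many entries. By Lemma 4.1, outside probability $O(M\rho^c)$,
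$$|Q_0(A)|\ge\rho^{1/2},\qquad|Q_1(A)|\ge\rho^{1/2}.\tag{4.2}$$
Condition on a pair $(f,x^*)$ satisfying (4.2). Only $x(0)$ is now random.

The chain rule and induction give $\|Df^s\|\le L^s$ and $\|D^2f^s\|\le sHL^{2s}$. Let $P$ be a polynomial of bounded degree, in boundedly many variables, with coefficients $O(\rho^{-1/2})$. Since $t=O(\rho^{-1/2})$, we have on the whole cube
$$\big\|D^2\big[P(f^{t+qj}(\cdot)-x^*)\big]\big\|=O(\rho^{-1/2}tL^{2t})=O(\rho^{-3\kappa}).\tag{4.3}$$
Also, for every row vector $v$,
$$\|v\,Df^s(x)\|_1\ge L^{-s}\|v\|_1.\tag{4.4}$$

*Step 1: the variables in $S_1$.* Let $\nabla_1$ denote the gradient in these variables. Let $\mathcal P$ be the set of real polynomials of degree less than $r$ in the variables of $S$, with coefficients bounded by $r!H_0$. It contains all partial derivatives of every $\Phi$ under consideration. Put
$$\eta_h=\rho^{\,b4^{b-1-h}}\qquad(0\le h<b).$$
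Thus $\eta_0=\rho^{r/4}$, $\eta_{h+1}=\eta_h^{1/4}$ and $\eta_{b-1}=\rho^b$. For $h\le b-2$, call an index $j$ *exceptional for $(P,h)$* if
$$|P(z_j)|\le\eta_h\quad\text{and}\quad\|\nabla_1P(z_j)\|_1>\eta_{h+1}.$$
We claim that on $\mathcal C$, outside probability $O((nM)^C\rho)$, every pair $(P,h)$ with $P\in\mathcal P$ has fewer than $d$ exceptional indices. We may assume that $S_1\ne\emptyset$.

Fix $h\le b-2$ and write $\eta=\eta_h\le\rho^{32\kappa}$. There is a subset of $\mathcal P$ of size $O(\eta^{-\nu})$ that approximates every member within $\eta$, in value and gradient, on $[-1,1]^S$. If the claim fails for $h$, then some $P$ in this subset and some set $I$ of $d$ indices satisfy
$$|P(z_j)|\le2\eta,\qquad\|\nabla_1P(z_j)\|_1\ge\tfrac12\eta^{1/4}\qquad(j\in I).\tag{4.5}$$
Fix $P$ and $I$, and define $F(x)=\big(P(f^{t+qj}(x)-x^*)\big)_{j\in I}$.

Consider the matrix with rows $e_uA^{qj}$, for $u\in S_1$ and $1\le j\le J$, and with the columns in $B$ deleted. By (4.2) and Cramer's rule it is $c\rho^{1/2}$-surjective. On $\mathcal C$ we have $\|Df^{qj}(x(t))-A^{qj}\|=O(\rho)$. Hence the corresponding matrix $E$ with rows $e_uDf^{qj}(x(t))$ is also $c\rho^{1/2}$-surjective, for a smaller $c$. Now
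$$v\,DF(x(0))=\Big(\sum_{j\in I}v_j\nabla P(z_j)\,Df^{qj}(x(t))\Big)Df^t(x(0)).$$
The rows of $Df^{qj}$ indexed by $S_0$ vanish outside $B$. Outside $B$, the sum in parentheses is therefore the combination of the rows of $E$ with coefficients $v_j\partial_uP(z_j)$. By (4.4) and (4.5),
$$\|v\,DF(x(0))\|_1\ge\rho^\kappa\cdot c\rho^{1/2}\cdot\tfrac12\eta^{1/4}\|v\|_1\ge\eta^{1/4}\rho^{2\kappa}\|v\|_1 .$$

By Lemma 4.2 and (4.3), the probability that both $\mathcal C$ and (4.5) hold is at most
$$\big(Cn^3M\eta^{1/2}\rho^{-7\kappa}\big)^d\le\big(Cn^3M\eta^{1/4}\big)^d=(Cn^3M)^d\,\eta^{\nu+1}.$$
Summing over the $O(\eta^{-\nu})$ polynomials and the boundedly many $I$ and $h$ proves the claim.

*Step 2: the closed subsystem on $B$.* Use the coordinates $z=x-x^*$ on $B$, and let $\bar f$ be the map induced by $f^q$ in these coordinates. It fixes $0$. On the $m$-dimensional space of complex polynomials of degree less than $b$, define $U\Psi$ to be the Taylor polynomial of $\Psi\circ\bar f$ at $0$ of degree less than $b$. The entries of $U$ are $O(1)$, and
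$$\nabla(U\Psi)(0)=\nabla\Psi(0)A_B^q.$$
For bounded $s$ and for $\Psi$ with bounded coefficients, Taylor's theorem gives
$$(U^s\Psi)(z)=\Psi(\bar f^{\,s}(z))+O(\|z\|^b).\tag{4.6}$$

The operator $U$ is block triangular with respect to degree. Its diagonal blocks are given by the substitution $z\mapsto A_B^qz$. Its characteristic polynomial is therefore the polynomial $\chi$ in (4.1), evaluated at $X=A$. Every factor of $Q_0(A)$ is $O(1)$, so (4.2) gives $|\chi'(\mu_l)|\ge c\rho^{1/2}$ for each $l$. In particular, each $\mu_l$ is a simple eigenvalue of $U$. The matrix $A_B^q$ then has a basis of left eigenvectors $y_l$, which we normalize by $\|y_l\|_1=1$.

Put $\chi_l(\lambda)=\chi(\lambda)/(\lambda-\mu_l)$. Regarding $y_lz$ as a linear polynomial, define
$$Z_l=\frac{\chi_l(U)(y_lz)}{\chi'(\mu_l)}.$$
Then $Z_l$ has coefficients $O(\rho^{-1/2})$, and $\nabla Z_l(0)=y_l$. By the Cayley–Hamilton theorem, the image of $\chi_l(U)$ lies in the $\mu_l$-eigenspace of $U$, which is the line spanned by $Z_l$. Comparing gradients at $0$ shows that
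$$\nabla\Psi(0)=\sum_lc_ly_l\quad\Longrightarrow\quad\chi_l(U)\Psi=c_l\,\chi'(\mu_l)\,Z_l .\tag{4.7}$$

The polynomials $Z_l$ do not depend on $x(0)$. Choose the real or imaginary part of $Z_l$ whose gradient at $0$ has norm at least $1/2$. On $\mathcal C$ its gradient at $z_j$ has norm at least $1/4$, since $\nabla Z_l(z_j)=y_l+O(\rho^{1/2})$. By (4.3) and (4.4), we may apply Lemma 4.2 to this scalar function of $x(0)$, with $\gamma=c\rho^\kappa$ and $\eta=\rho^{6\kappa}$. It follows that on $\mathcal C$, outside probability $O(n^3M\rho^\kappa)$,
$$|Z_l(z_j)|>\rho^{6\kappa}\qquad\text{for all }l\text{ and }j.\tag{4.8}$$

*Step 3: combining the two parts.* Assume $\mathcal C$, the claim of Step 1, and (4.8). Let $\Phi$ be as in the statement. Discard every index that is exceptional for some pair $(\partial^\beta\Phi,|\beta|)$, where $\beta$ is a multi-index in the variables of $S_1$ with $|\beta|\le b-2$. At most $d\nu$ indices are discarded. Since $J=(d\nu+1)m$, some $m$ consecutive indices $j_0,\dots,j_0+m-1$ remain.

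At a remaining index we have $|\Phi(z_j)|\le\eta_0$. Induction on $|\beta|$ then gives
$$|\partial^\beta\Phi(z_j)|\le\eta_{|\beta|}\le\rho^b\tag{4.9}$$
for every multi-index $\beta$ in the variables of $S_1$ with $|\beta|<b$. Since $\|z_j\|=O(\rho)$, this already shows that $\|\nabla_1\Phi(0)\|_1=O(\rho)$.

Obtain $\Psi$ from $\Phi$ by setting the variables of $S_1$ equal to zero and dropping the terms of degree at least $b$. Taylor expansion about $z_j$ in the variables of $S_1$, together with (4.9), gives $\Psi(z_j)=O(\rho^b)$ at every remaining index. The polynomial $\chi_l$ has degree $m-1$ and bounded coefficients. Therefore (4.6) gives
$$(\chi_l(U)\Psi)(z_{j_0})=O(\rho^b).$$
By (4.7) and (4.8), the coefficients of $\nabla\Psi(0)=\sum_lc_ly_l$ satisfy
$$|c_l|=O(\rho^{\,b-6\kappa-1/2})=O(\rho).$$
Since $\nabla\Psi(0)$ is the part of $\nabla\Phi(0)$ in the variables of $S_0$, the proof is complete. ∎

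### 4.4. Reconstruction theorems

**Theorem 4.8.** *There are an integer $\ell=\ell(k,\theta,L)$ and constants $C,c>0$, depending only on $k,\theta,L,H$, with the following property. For every admissible system and every $t\ge1$, there is an event of probability at most $C(nM)^C\theta^{ct}$ outside which the next statement holds.*

*Suppose that $\|x(t)-x^*\|\le\theta^t$. Let $\mathcal D$ be any data observed at times $t,\dots,t+\ell$ with error $\epsilon\le\theta^{rt}$. Then, for every node $i$ and every diagram $w$ with $|w|\le k$, the following are equivalent:*

1. *$w\supseteq\mathrm w(f_i)$;*
2. *$w$ is smoothly consistent with $\mathcal D$ at node $i$;*
3. *$w$ passes the test at node $i$.*

*In particular, $\mathcal I_{\mathrm w(f_i)}$ is the only minimal prime of $\mathcal J_{\mathcal D,i}$ of height at most $k$.*

*Proof.* Proposition 3.2 gives $1\Rightarrow2\Rightarrow3$. To prove $3\Rightarrow1$, apply Proposition 4.7 to all sets $S$ of at most $2k$ nodes. There are at most $(n+1)^{2k}$ of them. Also exclude the event that $|A_{ij}|<\rho^{1/2}$ for some edge, which has probability at most $2knM\rho^{1/2}$. The total excluded probability has the stated form.

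Suppose that $w$ passes at node $i$ with the polynomial $P$. Let $P^*(z)$ be the Taylor polynomial of $f_i(x^*+z)$ of degree less than $r$, and put
$$\Phi(z)=P^*(z)-P(z+x^*-\tilde x(t)).$$
This polynomial involves at most $2k$ variables. Its coefficients are bounded by a constant, which we take as $H_0$.

We have $\epsilon\le\rho^r$ and $\Delta_w=O(\rho)$. Hence, for $t\le s<t+\ell$, both $P^*(x(s)-x^*)$ and $P(x(s)-\tilde x(t))$ equal $x_i(s+1)+O(\rho^r)$. So $|\Phi(x(s)-x^*)|\le\rho^{r/4}$, and Proposition 4.7 gives $\|\nabla\Phi(0)\|_1=O(\rho)$. Since $\|x^*-\tilde x(t)\|=O(\rho)$, we obtain
$$\|e_iA-\nabla P(0)\|_1=O(\rho).\tag{4.10}$$
For $j\in N_i$ we have $|A_{ij}|\ge\rho^{1/2}$. Thus $\partial_jP(0)$ is nonzero and has the sign of $A_{ij}$. By Definition 3.1, $(x_j,\operatorname{sgn}A_{ij})\in w$. Now (2.1) gives statement 1, and Proposition 3.4 gives the last assertion. ∎

Taking $t$ to be a sufficiently large constant multiple of $\log(2nM)$ makes the excluded probability at most $1/n$. The permitted error is then $(2nM)^{-O(1)}$. The whole network is found by solving $O(n^{k+1})$ linear programs of bounded size. By (4.10), these programs also estimate the interaction strengths at the equilibrium.

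The test for $w$ uses only $x_i$ and the variables of $w$. The theorem therefore remains informative when some variables are unmeasured. A measured node is reconstructed if all its parents are measured. Otherwise, every diagram of size at most $k$ in the measured variables fails, which reveals that a regulator is missing.

For a network of fixed size, no restriction on the competing diagrams is needed.

**Corollary 4.9.** *Consider an admissible system with $k=n$, and let $\mathcal D_t$ be the exact data $x(t),\dots,x(t+\ell)$. Almost surely, if $x(t)\to x^*$ and $A$ has spectral radius less than $\theta$, then $\mathcal J_{\mathcal D_t,i}=\mathcal I_{\mathrm w(f_i)}$ for every $i$ and all sufficiently large $t$.*

*Proof.* In a suitable norm, $f$ contracts a neighborhood of $x^*$ by a factor less than $\theta$. Hence $\|x(t)-x^*\|\le\theta^t$ for all large $t$. The probabilities in Theorem 4.8 are summable in $t$. The result follows from the Borel–Cantelli lemma and Proposition 3.4. ∎

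The same argument applies to trajectories that approach a periodic orbit.

**Theorem 4.10.** *In Definition 2.2, let $x^*$ instead have period $p$. Suppose that the edge entries of all the matrices $A_h=Df(f^h(x^*))$, $0\le h<p$, are independent with densities at most $M$. Use only the times $s\equiv t\pmod p$ in Definition 3.1 and in $\Delta_w$. Then Theorem 4.8 holds, with $\ell,C,c$ also depending on $p$.*

*Proof.* In Proposition 4.7 use the times $t+pqj$. Replace $f^q$ by $f^{pq}$, and $A^q$ by $(A_{p-1}\cdots A_0)^q$. Since $f^p$ fixes $x^*$, the estimates are unchanged. We only need to check that $Q_1$ and $Q_0$ remain nonzero polynomials.

For $Q_1$, specialize all the $A_h$ to the same matrix. The proof of Lemma 4.4 gives independence for every sufficiently large spacing. Lemmas 4.4 and 4.5 therefore hold with exponents $pqj$ and length $pqJ(|B|)$.

For $Q_0$, keep only the edges of $\pi$, with weight $1$ in $A_1,\dots,A_{p-1}$. On $B$ the product is a weighted permutation matrix for $\pi^p$, and its weights can be chosen freely through $A_0$. The proof of Lemma 4.6 applies to this matrix.

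The proof of Theorem 4.8 now goes through with $A_0$ in place of $A$. ∎

## 5. Limits of reconstruction

A single family shows why the time, precision and smoothness requirements appear. Let $n=2n'$, and for $1\le u\le n'$ put
$$f_u(x)=\mu_ux_u,\qquad f_{n'+u}(x)=a_ux_{n'+u}+c_ux_u .$$
Choose $\mu_u$ and $a_u$ uniformly in $[1/2,2/3]$, choose $c_u$ uniformly in $[1/12,1/4]$, and choose $x(0)$ uniformly in $[1/2,1]^n$, all independently. This system is admissible with $x^*=0$, $k=2$, $\theta=11/12$, $L=4$, $M=6$ and any $H\ge1$. It satisfies $\|x(t)\|\le\theta^t$ for all $t$.

For distinct $u,v\le n'$, the diagram
$$w_{u,v}=\{(x_{n'+u},1),(x_v,1)\}$$
is a false diagram for node $n'+u$.

**Proposition 5.1.** *For all sufficiently large $n$, every realization of this system has distinct indices $u,v\le n'$ with the following properties at node $n'+u$.*

1. *The diagram $w_{u,v}$ is smoothly consistent with the exact data $x(0),\dots,x(T)$ whenever $T\le(\log_2n)/(3r)$.*
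2. *If the allowed error is at least $Cn^{-1/2}$, for an absolute constant $C$, then $w_{u,v}$ is smoothly consistent with $x(0),\dots,x(T)$ for every $T$.*
3. *If the competing function is only required to be continuous and monotone, as in [9], then $w_{u,v}$ is consistent with the exact data for every $T$.*

*Proof.* By the pigeonhole principle, two of the points $(\mu_u,x_u(0))$ are within $O(n^{-1/2})$ of each other. Call their indices $u$ and $v$. Since $s(2/3)^{s-1}$ is bounded,
$$\sup_{s\ge0}|x_u(s)-x_v(s)|=O(n^{-1/2}).$$
In each case we use a function $g(x)=a_ux_{n'+u}+c_u\phi(x_v)$. For statement 2, take $\phi(x)=x$.

For statement 1, the numbers $x_v(s)$ with $s<T$ are at least $2^{-T}$ and are separated by at least $2^{-T}/3$. Let $\psi$ be a smooth function supported in $(-1,1)$ with $\psi(0)=1$. Put
$$\phi(x)=x+\sum_{s<T}\big(x_u(s)-x_v(s)\big)\,\psi\big(6\cdot2^T(x-x_v(s))\big).$$
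The summands have disjoint supports. Thus $\phi(x_v(s))=x_u(s)$ and $\phi(0)=0$. The $C^r$ distance from $\phi$ to the identity is $O(n^{-1/2}2^{rT})=O(n^{-1/6})$. For large $n$, the function $g$ is therefore monotone, takes values in $[0,1]$, satisfies the derivative bounds and fits the data exactly.

For statement 3, both sequences $x_u(s)$ and $x_v(s)$ decrease strictly. So there is a nondecreasing piecewise linear $\phi:[0,1]\to[0,1]$ with $\phi(x_v(s))=x_u(s)$ for $s<T$. ∎

**Remark 5.2.** No fixed order of smoothness works for all $L$ and $\theta$. Suppose that the ranges in this family are changed so that $\mu_u=\mu_v^\tau$ with $\tau>r$, and $x_u(0)\le x_v(0)^\tau$. This happens on a set of parameters and initial states with nonempty interior. Then $x_u(s)=\phi(x_v(s))$ for all $s$, where $\phi$ is a multiple of $x^\tau$ and hence is $C^r$. For large $H$, the false diagram is smoothly consistent with the entire exact trajectory. This is the familiar link between ratios of decay rates and the smoothness of invariant manifolds [3].

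**Remark 5.3.** Invertibility cannot simply be omitted. If $f_u=ax_j$ and $f_v=a'x_j$, then $x_u$ and $x_v$ are proportional from time $1$ onward, and either can replace the other as a regulator. Loss of rank is also the obstruction found for sparse linear systems in [4].

## 6. Conclusions

For sparse, smooth, monotone systems with invertible Jacobian, and with random interaction strengths and initial state, one exponential relaxation to equilibrium determines the signed wiring diagram among sparse smooth models. It does so in logarithmic time and from a bounded number of states. The trajectory does not have to explore the state space. Smoothness allows the derivatives at the equilibrium to be separated from the nonlinear terms, and monotonicity turns their signs into the global wiring diagram.

The results concern what the data determine, and the constants are not practical. The number $\ell$ comes from a compactness argument. Our order of smoothness is exponential in $\kappa$, while the obstruction in Remark 5.2 grows only linearly. It would be useful to find the correct size of both quantities, and to identify classes of graphs on which much lower precision suffices.
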